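# BACKTRACKING LINE SEARCHES CAN CONVERGE TO STRICT SADDLE POINTS FROM AN OPEN SET OF STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one polynomial, of degree five in nine variables, on which the gradient method with Armijo backtracking converges to strict saddle points from a nonempty open set of starting points. This happens for every choice of the initial step, the backtracking factor and the Armijo constant. The same polynomial defeats the nonmonotone line search of Grippo, Lampariello and Lucidi if the backtracking factor is not too small. It also defeats the doubling and halving rule of He, Diao and Gao, with its published thresholds and constant scalar matrices. The cause is a resonance between two eigenvalues of the Hessian. Conversely, under a restriction on the largest eigenvalues, we prove that nonresonant strict saddle points of a $C^2$ function are avoided from almost every starting point, for all but countably many initial steps.

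## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \min\ f(x),\quad x\in E^n,$$

where $f$ is twice continuously differentiable. A stationary point is a *strict saddle point* if the Hessian there has a negative eigenvalue.

Line search methods for (P), and for its constrained versions, usually allow a step that has been cut to grow again. The rule of Armijo [1] restarts from a fixed trial step. So does the nonmonotone rule of Ref.[2], which Panier and Tits [3] brought into sequential quadratic programming (SQP). The SQP method of He, Diao and Gao [4] inherits the previous step and doubles or halves it by a ratio test.

The global theory of these methods gives stationary limit points, whereas their local theory assumes that the limit is a minimizer. The usual explanation for this gap is that saddle points are unstable, so that almost no starting point leads to one.

For the gradient method, this explanation has been proved for small constant steps [5, 6] and for prescribed vanishing steps [7]. The closest earlier work is that of Muşat and Boumal [8]. They prove it for every $C^2$ function and almost every initial step, using a modified Armijo rule in which the step never increases. Along a convergent sequence their step is eventually constant, and the center-stable manifold theorem applies. As far as we know, the question has remained open for the ordinary Armijo rule and for the rules of Refs.[2, 4]. Line searches that detect negative curvature can exclude strict saddle points [9]. Projected gradient methods can be attracted to saddle points on the boundary of the feasible set [10], but that mechanism is absent from (P).

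We show that the explanation is false for the ordinary rules. Let

$$F(x)=\frac12\sum_{i=1}^2(\lambda_i+a_iy)v_i^2+\frac14\sum_{i=1}^2c_iv_i^4-\lambda_1y^2, \tag{1.1}$$

where all nine entries of $x=(v_1,v_2,y,\lambda_1,\lambda_2,a_1,a_2,c_1,c_2)$ are variables. *For every choice of its parameters, the gradient method with Armijo backtracking converges to strict saddle points of $F$ from a nonempty open set.* Under the restriction A1 below, the same holds for the rules of Refs.[2, 4]. Thus a generic choice of parameters does not help.

The iterates return periodically to a state in which the acceptance test is an equality to leading order. The outcome then depends on much smaller quantities, one of which is the unstable coordinate. The test acts as a relay that keeps this coordinate small. The design of the relay follows the idea of sliding mode control [11].

We also prove a partial converse. At a nonresonant saddle point, the line search can produce only subexponentially many sequences of steps. Under the spectral assumption A2, these are too few to offset the instability. This comparison is in the spirit of the data rate theorem of control theory [12].

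Section 2 states the rules. Section 3 contains the counterexample, and Section 4 the converse. Section 5 records what remains open.

## 2. Algorithm

**Algorithm G.**

Parameters. $h>0$, $\beta,\mu\in(0,1)$, and an integer $M\ge0$.

Data. $x_0\in E^n$.

Step 0. Set $k=0$ and $\alpha=1$.

Step 1. Let $g_k=\nabla f(x_k)$, and stop if $g_k=0$. Let $\Phi_k=\max\{f(x_{k-l}):0\le l\le\min(k,M)\}$.

Step 2. Compute
$$\rho=\frac{\Phi_k-f(x_k-\alpha hg_k)}{\omega(\alpha)\,h\,\|g_k\|^2}.$$
If $\rho<\mu$, replace $\alpha$ by $\beta\alpha$ and repeat Step 2.

Step 3. Set $\alpha_k=\alpha$ and $x_{k+1}=x_k-\alpha_khg_k$. Choose the next first trial value $\alpha$, increase $k$ by one, and return to Step 1.

We consider three rules for $\omega$ and the first trial value.

**R1.** $\omega(\alpha)=\alpha$, and the first trial is always 1. This is Armijo backtracking if $M=0$, and the rule of Ref.[2] if $M\ge1$.

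**R2.** $\omega(\alpha)=\alpha$, and the next first trial is $\min(1,\alpha_k/\beta)$.

**R3.** $\omega(\alpha)=\alpha-\alpha^2/2$, $\beta=1/2$ and $M=3$, with a second threshold $\mu_1\in(\mu,1)$. The next first trial is $\min(1,2\alpha_k)$ if $\rho\ge\mu_1$, and $\alpha_k$ otherwise.

Rule R3 is Algorithm A of Ref.[4] applied to (P), with $H_k=I/h$ and $\mu_2=\mu$. The second order correction vanishes in that case.

A *word* is a finite sequence $w=(\alpha_1,\dots,\alpha_L)$ with entries in $\{1,\beta,\beta^2,\dots\}$. We put
$$\chi_w(\lambda)=\prod_{j=1}^L(1-\alpha_j\lambda).$$

Suppose that $h=1$ and $f$ is quadratic. Let $p_i$ be the components of the gradient along orthonormal eigenvectors with eigenvalues $\lambda_i$. A step $\alpha$ has the effect

$$p_i\mapsto(1-\alpha\lambda_i)p_i,\qquad f\mapsto f-\sum_i\alpha\Big(1-\frac{\alpha\lambda_i}2\Big)p_i^2. \tag{2.1}$$

We call (2.1) the *quadratic model*. It also makes sense when an eigenvalue is zero.

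## 3. Convergence to Saddle Points

In this section we use the following assumption.

**A1.** For R1 and R2, either $M=0$ or $\beta\ge\min(\mu,1/5)$. For R3, $\mu_1<\frac23+\frac{13}{12}\mu$.

There is no restriction on the monotone rules. The values $\mu_1=0.8$ and $\mu=0.3$ of Ref.[4] satisfy A1.

Multiplying all variables by $h$ and the function by $h^3$ reduces the algorithm to the case $h=1$. In (1.1), this only puts constant positive factors in front of $a_i$ and $c_i$, and we absorb these into $a_i$ and $c_i$.

Write $\theta=(\lambda,a,c)$. If $v_1^2$, $v_2^2$ and $y$ are $O(m)$ for a small number $m$, a step $\alpha$ gives

$$\begin{aligned}
v_i^+&=(1-\alpha\ell_i)v_i, &\ell_i&=\lambda_i+a_iy+c_iv_i^2,\\
y^+&=y-\alpha b, & b&=\tfrac12(a_1v_1^2+a_2v_2^2)-2\lambda_1y,\\
\lambda_i^+&=\lambda_i-\tfrac12\alpha v_i^2+O(m^2),\qquad &(a^+,c^+)&=(a,c)+O(m^2).
\end{aligned}\tag{3.1}$$

Over a bounded number of steps, differences of function values and squared gradient norms therefore agree, up to $O(m^2)$, with those of the model (2.1) with the two components $p_i=\lambda_iv_i$.

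We first study this model for $\lambda$ near $(0,2)$. Put $\nu=\mu\,\omega(1)$ and
$$e(t)=\Big(1-\frac t2\Big)\sum_{j=0}^M(1-t)^{-2j}-\nu,\qquad R(\lambda)=-\frac{e(\lambda_1)}{e(\lambda_2)}.$$
Here $e(\lambda_1)>0>e(\lambda_2)$. If the last $M$ steps were unit steps and lowered the function value, the next unit step is accepted exactly when
$$e(\lambda_1)p_1^2+e(\lambda_2)p_2^2\ge0,\quad\text{that is,}\quad p_2^2\le R(\lambda)p_1^2. \tag{3.2}$$
We call such a state a *fork* if equality holds in (3.2) and the first trial is 1.

For an integer $q\ge2$, define two words of length $q+1$,
$$w_+=(1,\beta,1,\dots,1),\qquad w_-=(\beta,1,1,\dots,1).$$
Both have the polynomial $\chi(t)=(1-t)^q(1-\beta t)$.

**Lemma 3.1.** *Under A1, there are integers $q>M+1$ and $N\ge M$, and a number $A>2$, such that*
$$\chi(A)^2=1,\qquad(1+\beta)A\ne3,\qquad d_2:=\frac q{A-1}+\frac\beta{\beta A-1}>0,$$
*and the model with $\lambda=(0,A)$ has the following properties, where $R_0=R(0,A)$.*

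**(i)** *Started with $p_1=1$ and $p_2^2=R_0(A-1)^{-2N}$, the algorithm takes $N$ unit steps and arrives at a fork.*

**(ii)** *If the unit step at a fork is counted as accepted, the algorithm follows $w_+$. If it is counted as rejected, the algorithm follows $w_-$. Both words end at a fork.*

*All these steps strictly lower the function value. Apart from the tests of the unit step at forks, every comparison that affects the steps is strict.*

*Proof.* We have $|\chi(2)|=|1-2\beta|<1$. For fixed $t>2$ with $\beta t\ne1$, we have $|\chi(t)|\to\infty$ as $q\to\infty$. Hence there are roots $A=A_q>2$ of $\chi^2=1$ with $A_q\to2$. For large $q$ they satisfy $(1+\beta)A\neq3$ and $d_2>0$.

Put $\tau=(A-1)^2$. As $q\to\infty$,
$$\tau\to1,\qquad\tau^{-q}=(1-\beta A)^2\to(1-2\beta)^2,\qquad R_0\to R_\infty=\frac{M+1}{\nu}-1.$$

Normalize $p_1=1$. Along both words $p_2^2\le\tau R_0$, and at their end $p_2^2=R_0$. The decrease produced by a unit step tends to 1, uniformly along the words. The decrease produced by the step $\beta$ tends to $\beta+\beta(1-\beta)R_\infty$. Thus, for large $q$, all steps lower the function value, and $\Phi_k$ is the oldest value in the memory. There are three kinds of tests.

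*A unit step after $M$ unit steps.* By (3.2), it is strictly accepted when $p_2^2<R_0$. It is strictly rejected at $p_2^2=\tau R_0$, which is the state after the first step of $w_+$.

*The step $\beta$.* The numerator of $\rho$ tends to
$$M+\beta+\beta(1-\beta)R_\infty. \tag{3.3}$$
For R1 and R2, this exceeds $\mu\beta(1+R_\infty)=\beta(M+1)$. For R3 we have $1+R_\infty=8/\mu$, so that $\rho\to\frac23+\frac{13}{12}\mu>\mu_1$. In each case the step is accepted and the next first trial is 1.

*A unit step when the step $\beta$ is among the last $M$ steps.* Here $M\ge1$. The numerator again tends to (3.3), and the required decrease tends to $\nu(1+(1-2\beta)^2R_\infty)$. The difference of these limits is
$$(1-\beta)\big[\beta(1+4\nu)R_\infty-1\big].$$
It is positive, because $\nu R_\infty=M+1-\nu>1$, while $\beta(4+1/\nu)\ge1$ by A1.

This proves (ii) for large $q$. Fix such a $q$. If $N$ is large, $p_2$ is so small during the first $M$ iterations that the unit step strictly passes even the monotone test. After that, (3.2) applies. This proves (i). ∎

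We keep $q$, $N$ and $A$ fixed, and put
$$d_1=q+\beta,\qquad D=\tfrac14\beta(1-\beta),\qquad\zeta(\lambda)=\log\chi(\lambda_2)^2-\log\chi(\lambda_1)^2.$$
Then $\zeta(0,A)=0$ and $\nabla\zeta(0,A)=(2d_1,2d_2)$. For small $\varepsilon>0$, the implicit function theorem gives a point $\lambda^\varepsilon=(\varepsilon,A+O(\varepsilon))$ with $\zeta(\lambda^\varepsilon)=0$. We work near the base point $\theta_\varepsilon=(\lambda^\varepsilon,a,c)$, where
$$a_2=-\frac{9(d_1+R_0d_2)}{4d_2},\qquad a_1=1-R_0a_2. \tag{3.4}$$
The value of $c$ will be chosen in Lemma 3.4. At the base point we write $C_1=c_1/\lambda_1^2$ and $C_2=c_2R(\lambda)/\lambda_2^2$.

For $v_1v_2\neq0$ and $\theta$ near $\theta_\varepsilon$, define
$$m=\lambda_1^2v_1^2,\qquad X=\frac1m\log\frac{\lambda_2^2v_2^2}{R(\lambda)\,m},\qquad Y=\frac ym,\qquad Z=\frac{\zeta(\lambda)}m.$$
Thus $X$ measures the distance from a fork, $Y$ is the scaled unstable coordinate, and $Z$ measures the failure of the equation $\chi(\lambda_1)^2=\chi(\lambda_2)^2$.

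Two limits must be kept apart, so we use the following conventions in the next two lemmas.

- A term $o(1)$ tends to zero as $m\to0$ and $\theta\to\theta_\varepsilon$, with the base point fixed, uniformly for bounded $(X,Y,Z)$.
- A coefficient $O(\varepsilon^j)$ refers to $\varepsilon\to0$ and does not depend on $X,Y,Z,c$.
- A term "const" does not depend on $X,Y,Z,c$. It may be large when $\varepsilon$ is small.

Put $\eta=2d_1\varepsilon$ and
$$\gamma=\chi(\varepsilon)^{-2}=1+\eta+O(\varepsilon^2),\qquad\Lambda=\chi(-2\varepsilon)=1+\eta+O(\varepsilon^2).$$

**Lemma 3.2.** *After the steps of $w_u$, $u=\pm1$, we have $\theta'=\theta+O(m)$, $m'=(\gamma^{-1}+o(1))m$, and, up to $o(1)$,*
$$\begin{aligned}
X'&=\gamma\,(X+Z+\sigma_uY+J_{1u}C_1+J_{2u}C_2+\mathrm{const}_u),\\
Y'-Y_0&=\gamma\Lambda\,(Y-Y_0)-u\,\delta_Y,\\
Z'-Z_0&=\gamma\,(Z-Z_0)-u\,\delta_Z.
\end{aligned}\tag{3.5}$$
*The coefficients do not depend on $c$, and*
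$$\sigma_u=2(d_1a_1+d_2a_2)+O(\varepsilon),\qquad J_{1u}=2d_1+O(\varepsilon),\qquad Y_0=\frac{a_1}{8\varepsilon^3}+O(\varepsilon^{-2}),$$
$$\delta_Y=D+O(\varepsilon),\qquad\delta_Z=2D(d_1+R_0d_2)+O(\varepsilon).$$
*The numbers $J_{2+}$ and $J_{2-}$ have distinct finite limits as $\varepsilon\to0$.*

*Proof.* Let $w_u=(\alpha_1,\dots,\alpha_{q+1})$ and $\pi_{ij}=\prod_{l<j}(1-\alpha_l\lambda_i)^2$. Before the $j$th step, $v_i^2$ has been multiplied by $\pi_{ij}+O(m)$. The statements about $\theta'$ and $m'$ follow from (3.1).

With $\kappa=2\lambda_1$, the same formulas give
$$y'=\chi(-\kappa)y-\frac12\sum_ia_iv_i^2\sum_j\alpha_j\pi_{ij}\prod_{l>j}(1+\kappa\alpha_l)+O(m^2).$$
Only the terms $j=1,2$ depend on $u$. Their sum is
$$\big[\alpha_1+\alpha_2+\alpha_1\alpha_2(\kappa-2\lambda_i)+\alpha_1^2\alpha_2\lambda_i^2\big](1+\kappa)^{q-1}.$$
Its value for $w_+$ exceeds that for $w_-$ by $4D\lambda_i^2(1+\kappa)^{q-1}$. Hence
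$$Y'=\gamma(\Lambda Y+\bar y)-u\delta_Y+o(1),$$
where
$$\bar y=-\frac{a_1d_1}{2\varepsilon^2}+O(\varepsilon^{-1}),\qquad\delta_Y=D(a_1+R_0a_2)+O(\varepsilon).$$
Taking $Y_0=-\gamma\bar y/(\gamma\Lambda-1)$ and using (3.4), we obtain the second equation of (3.5).

Next, $\lambda_i'=\lambda_i-\frac12v_i^2\sum_j\alpha_j\pi_{ij}+O(m^2)$ and $\zeta(\lambda')=mZ+\nabla\zeta(\lambda)^T(\lambda'-\lambda)+O(m^2)$. The same computation with $\kappa=0$ gives the third equation.

Finally, let $\ell_{ij}$ be the value of $\ell_i$ at the $j$th step. Then
$$m'X'-mX=2\sum_j\big(\log|1-\alpha_j\ell_{2j}|-\log|1-\alpha_j\ell_{1j}|\big)+m(\mathrm{const}_u+o(1)).$$
The last term is the change of $\log\big(\lambda_2^2/(\lambda_1^2R(\lambda))\big)$. Expanding about $\ell_{ij}=\lambda_i$, the first term becomes
$$mZ+\sum_{i,j}t_{ij}(\ell_{ij}-\lambda_i)+O(m^2),\qquad t_{1j}=\frac{2\alpha_j}{1-\alpha_j\lambda_1},\quad t_{2j}=\frac{2\alpha_j}{\alpha_j\lambda_2-1}.$$
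By (3.1),
$$\frac{\ell_{ij}-\lambda_i}{m}=a_iY\prod_{l<j}(1+2\varepsilon\alpha_l)+C_i\pi_{ij}+\mathrm{const}+o(1).$$
At the base point, $\sum_jt_{ij}=2d_i+O(\varepsilon)$. This gives the first equation of (3.5), with the stated $\sigma_u$ and with $J_{iu}=\sum_jt_{ij}\pi_{ij}$. In particular $J_{1u}=2d_1+O(\varepsilon)$. Comparing the terms $j=1,2$ of the two words,
$$\lim_{\varepsilon\to0}(J_{2+}-J_{2-})=\frac{2\beta(1-\beta)A^2\,\big((1+\beta)A-3\big)}{(A-1)(\beta A-1)}\ne0.\qquad∎$$

The unit step map $G(x)=x-\nabla F(x)$ is a local diffeomorphism at $(0,0,0,\theta_\varepsilon)$, and negative powers of $G$ refer to its local inverse. After $M$ unit steps that lowered $F$, the unit step at $x$ is accepted exactly when
$$T(x):=F(G^{-M}x)-F(Gx)-\nu\|\nabla F(x)\|^2\ge0.$$

**Lemma 3.3.** *We have $T(x)=-e(\lambda_1)\,m^2\,(S+o(1))$, where*
$$S=X+P(Y)+j_1C_1+j_2C_2,$$
$$P(Y)=-\big(4\varepsilon^2+O(\varepsilon^3)\big)Y^2+O(1)\,Y+\mathrm{const},\qquad j_1=-\frac2\varepsilon+O(1),\qquad j_2=O(1).$$

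*Proof.* For a unit step put $\Delta_i=v_i^2-(v_i^+)^2=\ell_i(2-\ell_i)v_i^2$. Substituting (3.1) into (1.1), we find, up to $O(m^3)$,
$$F(x)-F(Gx)=\sum_i\Big(1-\frac{\ell_i}2\Big)\ell_i^2v_i^2+(1+\lambda_1)b^2+\sum_i\Big(\frac{v_i^2(v_i^+)^2}4-\frac{c_i\Delta_i^2}4-\frac{a_ib\Delta_i}2\Big),$$
$$\|\nabla F(x)\|^2=\sum_i\ell_i^2v_i^2+b^2+\frac14\sum_iv_i^4.$$
To obtain $T$, sum the first expression over the points $G^jx$, $-M\le j\le0$, and subtract $\nu$ times the second.

At $G^jx$ we have, up to $o(1)$,
$$\frac{\ell_i-\lambda_i}m=(1+2\varepsilon)^ja_iY+(1-\lambda_i)^{2j}C_i+\mathrm{const},$$
$$\frac bm=-\big(2\varepsilon+O(\varepsilon^2)\big)Y+\frac{a_1}{2\varepsilon^2}+O(\varepsilon^{-1}).$$
Here $\lambda$, $m$ and $Y$ are the values at $x$. The value of $v_i^2$ at $G^jx$ is its value at $x$ multiplied by
$$(1-\lambda_i)^{2j}\big(1+m[O(1)Y+O(1)C_i+\mathrm{const}+o(1)]\big).$$

Put $e_0=e(0)=M+1-\nu$. Apart from terms $m^2(\mathrm{const}+o(1))$, the contributions to $T$ are as follows.

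The terms containing $\ell_1^2v_1^2$ give
$$e(\lambda_1)m+m^2\Big[\Big(\frac{2e_0a_1}\varepsilon+O(1)\Big)Y+\Big(\frac{2e_0}\varepsilon+O(1)\Big)C_1\Big].$$

The terms containing $\ell_2^2v_2^2$ give, by the definitions of $R$ and $X$,
$$-e(\lambda_1)(m+m^2X)+m^2\big[O(1)Y+O(1)C_2\big].$$

The terms containing $b^2$ give
$$m^2\Big[\big(4e_0\varepsilon^2+O(\varepsilon^3)\big)Y^2-\Big(\frac{2e_0a_1}\varepsilon+O(1)\Big)Y\Big].$$

To leading order in $m$, we have $\Delta_1/m=O(\varepsilon^{-1})$ and $\Delta_2/m=O(1)$. Since $c_1=\varepsilon^2C_1$, the remaining terms give $m^2[O(1)Y+O(1)C_1+O(1)C_2]$.

On adding these contributions, the terms of order $m$ cancel exactly, and so do the two terms $2e_0a_1Y/\varepsilon$. Since $e(\varepsilon)=e_0+O(\varepsilon)$, the lemma follows. ∎

**Lemma 3.4.** *For all small $\varepsilon>0$, there are $c\in E^2$, a number $S_0>0$, and a compact set $\Omega$ of triples $(X,Y,Z)$ with nonempty interior, such that the map (3.5) sends $\Omega\cap\{uS\le S_0\}$ into the interior of $\Omega$, for $u=\pm1$.*

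*Proof.* Put $K=D(d_1+R_0d_2)/2>0$, and introduce coordinates $W_0,W_1,W_2$ by
$$S=\frac K\eta W_0,\qquad Y=Y_0-\delta_YW_1,\qquad Z=Z_0-\delta_ZW_2.$$
The last two equations of (3.5) become
$$W_1'=\gamma\Lambda W_1+u,\qquad W_2'=\gamma W_2+u. \tag{3.6}$$
In the rest of the proof, the error terms are uniform for bounded $W$ and do not depend on $c$.

By Lemmas 3.2 and 3.3, the slope of $P$ at $Y_0$ is $-a_1/\varepsilon+O(1)$, and its second derivative is $O(\varepsilon^2)$. Since $\Lambda-1=2d_1\varepsilon+O(\varepsilon^2)$,
$$P(Y')-\gamma P(Y)=2d_1a_1\delta_YW_1+\mathrm{const}_u+O(\varepsilon).$$
Combining this with the first equation of (3.5), we get
$$S'=\gamma S-2d_2a_2D\,W_1-4K\,W_2+k_u+O(\varepsilon),$$
where
$$k_u=\mathrm{const}_u+\sum_i\big(\gamma J_{iu}-(\gamma-1)j_i\big)C_i.$$

The coefficient of $C_1$ in $k_u$ is $6d_1+O(\varepsilon)$ for both values of $u$. The coefficient of $C_2$ is $J_{2u}+O(\varepsilon)$. Since $J_{2+}$ and $J_{2-}$ have distinct limits, the affine map $(C_1,C_2)\mapsto(k_+,k_-)$ is invertible for small $\varepsilon$. We choose $c$ so that $k_u=uK/\eta$.

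By (3.4), $-2d_2a_2D=9K$. Therefore
$$W_0'=(1+\eta)W_0+\eta(9W_1-4W_2)+u+O(\varepsilon^2). \tag{3.7}$$

Let $V=(W_1-W_0,\ W_2-W_0)^T$. Subtracting (3.7) from (3.6) eliminates $u$:
$$V'=(I+\eta Q)V-\eta W_0\binom45+O(\varepsilon^2),\qquad Q=\begin{pmatrix}-7&4\\-9&5\end{pmatrix}.$$
We have $(Q+I)^2=0$. Hence there is a norm $|\cdot|_*$ on $E^2$ in which $Q+I$ has operator norm at most $1/2$. In this norm, $I+\eta Q$ has operator norm at most $1-\eta/2$ for $\eta\le1$.

Put $r=|(4,5)^T|_*$ and
$$\Omega=\{|W_0|\le2,\ |V|_*\le8r\},\qquad S_0=\frac K{2\eta}.$$
On $\Omega$, for small $\varepsilon$,
$$|V'|_*\le8r-4r\eta+2r\eta+O(\varepsilon^2)<8r.$$
If also $uS\le S_0$, then $-2\le uW_0\le\frac12$. It follows from (3.7) that
$$|W_0'|\le|W_0+u|+O(\varepsilon)\le\tfrac32+O(\varepsilon)<2.\qquad∎$$

**Theorem 3.5.** *Apply Algorithm G to the polynomial (1.1), with any $h>0$ and any of the rules R1–R3 satisfying A1. There is a nonempty open set of starting points from which the iterates converge to a strict saddle point. One such set serves all sufficiently close values of the real parameters.*

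*Proof.* Fix $\varepsilon$ so small that Lemma 3.4 holds, that $\gamma>1$, and that the finitely many strict inequalities of Lemma 3.1 remain valid for the model with $\lambda=\lambda^\varepsilon$. Fix $c$ as in Lemma 3.4.

Consider points with $(X,Y,Z)\in\Omega$, with $m$ small and $\theta$ near $\theta_\varepsilon$. By Lemma 3.2, either word gives
$$m'\le\gamma^{-1/2}m,\qquad\|\theta'-\theta\|\le Cm$$
for a constant $C$. For small $\delta>0$ define
$$U=\Big\{x:\ v_1v_2\ne0,\ \ (X,Y,Z)\in\operatorname{int}\Omega,\ \ \|\theta-\theta_\varepsilon\|+\frac{Cm}{1-\gamma^{-1/2}}<\delta\Big\}.$$
This set is open. It is nonempty because, for any triple in $\operatorname{int}\Omega$ and any sufficiently small $m$, we can take $\lambda_1=\varepsilon$ and solve $\zeta(\lambda)=mZ$ for $\lambda_2$.

After division by $m$, the quantities compared by the line search differ from those of the model by terms that tend to zero with $\delta$. Hence, for small $\delta$, all the strict comparisons of Lemma 3.1 have the same outcome for $F$ as for the model. In particular, a run started in the open set $G^{-N}(U)$ takes $N$ unit steps and arrives in $U$.

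Suppose that the run is at $x\in U$, that its last $M$ steps were unit steps, and that the first trial is 1. It then follows $w_+$ if $T(x)\ge0$, and $w_-$ if $T(x)<0$. By Lemma 3.3, the chosen sign $u$ satisfies $uS\le S_0$ when $\delta$ is small.

By Lemmas 3.2 and 3.4 and compactness, the new triple lies in $\operatorname{int}\Omega$. The last inequality in the definition of $U$ is preserved as well. Both words end with at least $M$ unit steps, so the argument can be repeated indefinitely.

Consequently $m\to0$ geometrically, $(v_1,v_2,y)\to0$, and $\theta$ converges to a limit within $\delta$ of $\theta_\varepsilon$. The limit point is stationary, and its Hessian is
$$\operatorname{diag}(\lambda_1,\lambda_2,-2\lambda_1,0,\dots,0),\qquad\lambda_1>0.$$
It is therefore a strict saddle point.

For the last assertion, regard the real parameters of the rule as further components of $\theta$ that never change. The coordinates $m,X,Y,Z$ and the coefficients of all the expansions depend continuously on them. The same argument then gives an open set of pairs (parameters, starting point), and this set contains a product of open sets. ∎

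**Corollary 3.6.** *Let the rule and its parameters be as in Theorem 3.5.*

**(i)** *The polynomial $F$ can be replaced by a fixed polynomial that is bounded below.*

**(ii)** *For every distribution of the starting point on $E^9$ and every $\delta>0$, there is a polynomial of degree five on which the iterates converge to a strict saddle point with probability at least $1-\delta$, for all nearby parameter values.*

**(iii)** *For the given parameter values, there is a quartic polynomial on $E^3$ with a nondegenerate saddle point that attracts a nonempty open set.*

*Proof.* (i) Add $B=(1+\|\theta\|^2)^2(v_1^2+v_2^2+y^2)^3$ to $F$. Since $|F|\le C(B^{1/3}+B^{2/3})$, the sum is bounded below. The new term changes function values by $O(m^3)$, the factors $\ell_i$ by $O(m^2)$, and the other updates by $O(m^3)$. These changes lie within the errors used above.

(ii) Take a point $\bar x$ of the open set and use $t^2F(\bar x+x/t)$. This only translates and dilates the iterates. For large $t$, the corresponding open set contains any prescribed ball about the origin.

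(iii) Regard $\theta=\theta_\varepsilon$ as constant in (1.1), and divide the function by $h$. Then $Z=0$. Freezing $\theta$ changes only the terms "const" in the formulas for $X'$ and $S$, and we choose $c$ as before. The coordinate $W_2$ is absent, and $V=W_1-W_0$ satisfies
$$V'=(1-7\eta)V-8\eta W_0+O(\varepsilon^2).$$
The set $\{|W_0|\le2,\ |V|\le3\}$ can then be used as $\Omega$. ∎

## 4. Avoidance of Saddle Points

The limits in Theorem 3.5 satisfy $\chi(\lambda_1)^2=\chi(\lambda_2)^2$. We now show that, for a class of saddle points, a relation of this kind is necessary. Assumption A1 is not used in this section.

Let $x^*$ be a strict saddle point of $f\in C^2$, and let $\lambda_1<\dots<\lambda_p$ be the distinct eigenvalues of $h\nabla^2f(x^*)$. We replace $f$ by $hf$, so that $h=1$. For $x_k$ in a small ball $B$ about $x^*$,
$$\begin{aligned}
g_{k+1}&=(I-\alpha_k\nabla^2f(x^*))g_k+o(\|g_k\|),\\
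f(x_k)-f(x_k-\alpha g_k)&=\alpha\|g_k\|^2-\tfrac12\alpha^2g_k^T\nabla^2f(x^*)g_k+o(\|g_k\|^2).
\end{aligned}\tag{4.1}$$
Here the small $o$ refers to the radius of $B$ tending to zero.

Given the first trial, each decision of the algorithm is determined by the signs of the quantities
$$f(x_{k-l})-f(x_k-\alpha g_k)-\mu'\omega(\alpha)\|g_k\|^2,\qquad0\le l\le M, \tag{4.2}$$
where $\mu'=\mu$ or, for R3, also $\mu'=\mu_1$.

In the model (2.1), the quantity (4.2) equals $\sum_i\varphi(\lambda_i)z_i$. Here $z_i$ is the squared norm of the component of $g_{k-l}$ belonging to $\lambda_i$, and $\varphi$ is a polynomial determined by $\alpha$, $\mu'$ and the $l$ preceding steps. We call these countably many polynomials the *test polynomials*. Each satisfies $\varphi(0)\ge\alpha-\mu'\omega(\alpha)>0$.

We call $x^*$ *nonresonant* if, for every test polynomial $\varphi$, every nonempty word $w$, and all indices $i$ and $j\ne i$,
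$$\varphi(\lambda_i)\ne0,\qquad\chi_w(\lambda_i)\ne0,\qquad\chi_w(\lambda_i)^2\ne\chi_w(\lambda_j)^2. \tag{4.3}$$
For a given Hessian, (4.3) fails for only countably many $h$. Indeed, each condition excludes the zeros of a nonzero polynomial in $h$. For the first two this is seen from the value at $h=0$, and for the third from the derivative at $h=0$.

Our spectral assumption on $x^*$ is the following.

**A2.** Either **(a)** $\lambda_1+\lambda_p<2$, or **(b)** the rule is R1 with $M=0$, and every eigenvalue except possibly $\lambda_p$ is less than $2(1-\mu)$.

Case (b) allows the largest eigenvalue to be arbitrarily large. For Armijo backtracking it includes the saddle points constructed in Section 3.

By (4.1), there is a power $\alpha_*<1$ of $\beta$ such that, near $x^*$, every $\alpha\le\alpha_*$ gives a ratio above both thresholds. Such a step is accepted, and the next first trial is larger. Hence a run that remains near $x^*$ eventually uses only trial values from the finite set $\mathcal A=\{1,\beta,\dots,\alpha_*\}$. We consider only such tails of runs, and only words over $\mathcal A$.

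The next lemma uses the differencing argument of Szemerédi's cube lemma [13].

**Lemma 4.1.** *Let $x^*$ be nonresonant, and let $b\in E^p$ be nonzero. For a word $w$ of length $L$, let $w[j]$ consist of its first $j$ entries. The number of $j$ with*
$$\sum_ib_i\,\chi_{w[j]}(\lambda_i)^2=0 \tag{4.4}$$
*is $o(L)$ as $L\to\infty$, uniformly in $b$ and $w$.*

*Proof.* We use induction on the number of nonzero entries of $b$. If there is only one, (4.4) has no solution by (4.3).

Otherwise, suppose that there are at least $\delta L$ solutions. Then at least $\delta L/2-1$ pairs of consecutive solutions are at distance at most $2/\delta$. Only finitely many words can lie between the members of such a pair. For large $L$, one nonempty word $v$ therefore occurs for at least $\delta'L$ pairs, where $\delta'>0$ depends only on $\delta$ and $\mathcal A$.

Choose $i_0$ with $b_{i_0}\neq0$. The first member of each of these pairs solves (4.4) with $b_i$ replaced by
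$$b_i\big(\chi_v(\lambda_i)^2-\chi_v(\lambda_{i_0})^2\big).$$
By (4.3), this vector has exactly one nonzero entry fewer than $b$. For large $L$ this contradicts the induction hypothesis. ∎

Let $\mathcal W_L$ be the set of words of length $L$ that, for every ball $B$ about $x^*$, occur as consecutive steps in some tail contained in $B$, preceded by $M$ iterations of that tail. There are finitely many words of length $L$. Hence, for fixed $L$ and small $B$, no other word occurs in this way.

**Lemma 4.2.** *If $x^*$ is nonresonant, then $|\mathcal W_L|\le e^{o(L)}$.*

*Proof.* Let $w\in\mathcal W_L$, and take occurrences of $w$ in shrinking balls. Normalize the gradient $M$ iterations before the start of $w$ to have length one.

Passing to a subsequence, we may assume that the $M$ preceding steps, the first trial and the outcomes of all tests are fixed. We may also assume that the squared norms of the spectral components of this gradient converge to a vector $z\ne0$.

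By (4.1), each normalized quantity (4.2) converges to a linear form
$$\sum_i\varphi(\lambda_i)\chi_v(\lambda_i)^2z_i, \tag{4.5}$$
where $v$ has length at most $L+M$. Thus $w$ is generated by the model, provided that a test whose value is zero may have either outcome.

Only finitely many test polynomials occur. The polynomial $\chi_v$ depends only on how often each step appears in $v$, and not on their order. Hence there are $O(L^{|\mathcal A|})$ forms (4.5). As $z$ varies in $E^p$, they have $O(L^{p|\mathcal A|})$ sign vectors with entries in $\{+,0,-\}$.

Fix the sign vector, the $M$ preceding steps and the first trial. The possible runs form a tree of bounded degree, which can branch only when a test has value zero. Apply Lemma 4.1 to each test polynomial, with $b_i=\varphi(\lambda_i)z_i$. It shows that every path has $o(L)$ branch points, uniformly. The tree therefore has $e^{o(L)}$ leaves. ∎

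Write $G_w$ for the composition of the gradient steps of $w$.

**Lemma 4.3.** *Let $\mathcal W$ be a finite set of words and let $i$ be an index. Suppose that, for each $w\in\mathcal W$, the number $|\chi_w(\lambda_i)|$ exceeds both $|\mathcal W|$ and every $|\chi_w(\lambda_j)|$ with $j\ne i$. If $B$ is a sufficiently small closed ball about $x^*$, then the points that can be kept in $B$ by an infinite sequence of maps $G_w$, $w\in\mathcal W$, form a null set.*

*Proof.* Choose $\Gamma$ with $|\mathcal W|<\Gamma<\min_w|\chi_w(\lambda_i)|$. Let $\mathcal C$ be the cone of vectors whose component in the eigenspace of $\lambda_i$ is at least as long as the orthogonal component.

Each $G_w$ is $C^1$, with derivative $\chi_w(\nabla^2f(x^*))$ at $x^*$. Hence, for small $B$, if $x,x'\in B$ and $x-x'\in\mathcal C$, then $G_w(x)-G_w(x')\in\mathcal C$. Moreover, the component of the difference in that eigenspace grows by a factor of at least $\Gamma$.

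Consider a line parallel to an eigenvector of $\lambda_i$. Its points that are kept in $B$ by a given sequence of $k$ maps form a set of diameter at most $\Gamma^{-k}\operatorname{diam}B$. There are $|\mathcal W|^k$ such sequences. The set in the lemma is closed, and we have shown that it meets each such line in a null set. Fubini's theorem completes the proof. ∎

**Theorem 4.4.** *Let $f\in C^2(E^n)$. Fix one of the rules R1–R3 and all its parameters except $h$. For all $h$ outside a countable set, the starting points from which Algorithm G stops at, or converges to, a nonresonant strict saddle point satisfying A2 form a null set.*

*If the Hessians at the strict saddle points have only countably many different spectra, the word "nonresonant" can be omitted. This is the case, in particular, if the strict saddle points are isolated.*

*Proof.* We first show that each nonresonant strict saddle point $x^*$ satisfying A2 has a ball $B$ about it, and a null set, such that every infinite run remaining in $B$ has an iterate in that null set.

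Every word of length $L$ satisfies $\chi_w(\lambda_1)\ge(1-\alpha_*\lambda_1)^L$, and $1-\alpha_*\lambda_1>1$. By Lemma 4.2, for all large $L$,
$$\chi_w(\lambda_1)>\max(4,|\mathcal W_L|)\qquad(w\in\mathcal W_L). \tag{4.6}$$
In case (a), $|1-\alpha\lambda_j|<1-\alpha\lambda_1$ for $j>1$ and $0<\alpha\le1$. Lemma 4.3 then applies to $\mathcal W_L$ with $i=1$.

Suppose that (b) holds and (a) fails. By (4.3) we have $\lambda_1+\lambda_p>2$. Hence $|1-\lambda_p|$ exceeds 1 and every other $|1-\lambda_j|$. Tails consisting only of unit steps are therefore covered by Lemma 4.3, with one word and $i=p$.

For the other tails, let $t_k$ and $s_k$ be the norms of the components of $g_k$ belonging to $\lambda_1$ and $\lambda_p$, and put $r_k^2=\|g_k\|^2-s_k^2$. By (4.1), the Armijo test has the form
$$\sum_j\Big(1-\mu-\frac{\alpha\lambda_j}2\Big)z_j+o(\|g_k\|^2)\ge0. \tag{4.7}$$
The coefficients with $j<p$ are positive. Thus there is $\delta\in(0,1)$ such that $\alpha_k=1$ whenever $s_k\le\delta\|g_k\|$.

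Since $1-\alpha\lambda_p\neq0$ for $\alpha\in\mathcal A$, there is $\delta'\in(0,\delta)$ such that $s_k>\delta\|g_k\|$ implies $s_{k+1}\ge\delta'\|g_{k+1}\|$. For small $B$, a unit step increases $s_k/\|g_k\|$ when this ratio lies in $[\delta',\delta]$. Consequently, from the first shortened step onwards,
$$s_k\ge\delta'\|g_k\|. \tag{4.8}$$

If an accepted step has $|1-\alpha_k\lambda_p|>1$, the last coefficient in (4.7) is less than $-\mu$, and so $s_k=O(r_k)$. Thus, for every step,
$$s_{k+1}\le\max(s_k,C'r_k)+o(\|g_k\|)$$
with a constant $C'$. There is also $\vartheta<1$ such that, for all $\alpha\in\mathcal A$, the number $\vartheta(1-\alpha\lambda_1)$ is at least 1 and at least $|1-\alpha\lambda_j|$ for $1<j<p$.

If $w$ consists of the $L$ steps starting at $k$, these two facts give
$$\|g_{k+L}\|\le C\chi_w(\lambda_1)\big(t_k+\vartheta^L\|g_k\|\big). \tag{4.9}$$
Here $C$ does not depend on $L$, and $B$ is taken small after $L$ has been fixed. Put $\kappa=\delta'/(4C)$, and fix $L$ satisfying (4.6) and $\vartheta^L\le\kappa$.

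Suppose that $t_k\ge\kappa\|g_k\|$. By (4.1), $t_{k+L}\ge\frac12\chi_w(\lambda_1)t_k\ge2t_k$. By (4.9), $t_{k+L}\ge\|g_{k+L}\|/(4C)\ge\kappa\|g_{k+L}\|$. Repeating this argument makes the gradients unbounded, which is impossible in $B$.

Hence $t_k<\kappa\|g_k\|$ along the tail. Now (4.8) and (4.9) give
$$\delta'|\chi_w(\lambda_p)|-o(1)\le\frac{\|g_{k+L}\|}{\|g_k\|}\le\frac{\delta'}2\chi_w(\lambda_1).$$
For small $B$ it follows that $|\chi_w(\lambda_p)|<\chi_w(\lambda_1)$. The corresponding inequality for $1<j<p$ follows from the choice of $\vartheta$. Lemma 4.3, applied with $i=1$ to the words of $\mathcal W_L$ that satisfy these inequalities, covers the remaining tails.

We pass to the global statement as in Ref.[8], returning to the unscaled function $f$. Each $x$ belongs to at most $n$ of the closed sets
$$\{x:\det(I-t\nabla^2f(x))=0\},\qquad t>0.$$
Therefore only countably many of these sets have positive measure. Outside a countable set of values of $h$, every map $x\mapsto x-\beta^jh\nabla f(x)$ is thus a local diffeomorphism almost everywhere. Preimages of null sets under these maps are null.

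The interiors of countably many of the balls $B$ cover all the saddle points under consideration. An infinite run converging to one of these points eventually remains in one of these balls, and so has an iterate in a fixed null set.

The strict saddle points themselves also form a null set. Indeed, near each of them some component of $\nabla f$ has a nonzero gradient, so the stationary points lie in a $C^1$ hypersurface. This covers the runs that stop.

There are only countably many finite compositions of the step maps. Taking preimages proves the first assertion. The second follows because each spectrum violates (4.3) for only countably many $h$. ∎

## 5. Concluding Remarks

For Armijo backtracking, Theorems 3.5 and 4.4 explain the role of the family of saddle points in (1.1). An isolated saddle point satisfying A2 can attract a set of positive measure, by Corollary 3.6(iii), but only for countably many values of $h$. Along the saddle points of $F$ the eigenvalues vary continuously. Every $h$ then meets a resonance, and the line search itself keeps the iterates tuned to it.

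Theorem 3.5 shows that the conclusion of the global convergence theorem of Ref.[4] cannot be strengthened to avoidance of saddle points from almost every starting point. The constant matrices used here satisfy the hypotheses of that theorem. We make no claim about BFGS matrices or about problems with active constraints.

The attracting set constructed for $F$ is thin, and we do not suggest that this behavior is common in computation. We do not know whether A2 can be removed from Theorem 4.4. When several eigenvalues are large, the direction of fastest expansion may change along a run, and Lemma 4.3 no longer applies.
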